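# Near-Oracle Screening of Non-Support Vectors in Pathwise SVM Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

In pathwise SVM computation, a previous solution predicts which training instances can be screened out. If $m$ of the predictions are wrong, an oracle would return just those $m$ instances to the solver. In this paper, we ask how close one can come to this oracle on every data set. We give a randomized rule that looks only at the ranking of the optimality violations. For $n$ instances in dimension $d$, it gains $\nu$ bits of accuracy after returning $\tilde O(m+d\min\{m,d\nu\})$ instances in $\tilde O(\min\{m,d\nu\})$ retrainings, where $\tilde O$ hides powers of $\log n$. We prove that the first bound is optimal, up to these factors, among all procedures driven by optimality checks. For the Gaussian kernel on a fixed bounded domain, $d$ can be replaced by a polylogarithmic quantity.

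## 1. Introduction

Most instances of a support vector machine (SVM) usually stay on the same side of the margin when the regularization parameter changes a little. Ogawa et al. (2013) exploited this with a *safe* rule, which removes instances that provably stay on one side. They compared it with *heuristic screening*, which removes instances on trust, returns all violators to the solver, and trains again. Neither approach won on all of their data sets. In fact, either can keep a constant fraction of the data when at most one instance is needed (section 5).

The main contribution of this paper is to determine, up to logarithmic factors, how many instances such a check-and-retrain loop must return. The answer is $m+d\min\{m,d\nu\}$. Thus the oracle's count $m$ is not multiplied by the dimension, and the additive overhead is at most $d^2\nu$, however large $m$ is. We make no assumption on the distribution or conditioning of the data.

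Later safe rules use better regions (Wang et al., 2014; Ogawa et al., 2014). Dynamic rules eventually identify the optimal structure, after a time that depends on the slack in the optimality conditions (Ndiaye et al., 2020). Johnson & Guestrin (2018) guarantee the progress made by each working set, but its size is whatever their region contains. Portnoy & Koenker (1997) size a similar loop for quantile regression by statistical arguments. The closest worst-case result is the algorithm of Clarkson (1995) for hard constraints, which solves $O(d\log n)$ subproblems of size $O(d^2)$. Balcázar et al. (2001) carried it to the SVM, where margin errors enlarge the subproblems. We know of no earlier bound that is nearly linear in the number of wrong predictions.

## 2. Problem Setup

Given instances $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$ and $y_i=\pm1$, write $z_i:=y_ix_i$ and $r_i(w):=1-z_i^\top w$. The vectors $x_i$ may belong to the feature space of a kernel. The SVM solution $w^*$ minimizes

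$$P(w):=\tfrac12\|w\|^2+C\sum_i[r_i(w)]_+ .$$

Let $\mathcal R,\mathcal E,\mathcal L$ be the sets on which $r_i(w^*)$ is negative, zero and positive, respectively. We write an optimal dual solution as $\alpha^*=C\beta^*$. Then $\beta^*\in[0,1]^n$ equals $0$ on $\mathcal R$ and $1$ on $\mathcal L$, and

$$\tfrac12\|w\|^2+C\sum_i\beta_i^*r_i(w)\ge P(w^*)\quad\text{for all }w. \tag{1}$$

A *prediction* is a set $\mathcal F_1$ of instances together with values $\beta_i^0\in\{0,1\}$ for $i\in\mathcal F_1$. Typically $\mathcal F_1=\mathcal R\cup\mathcal L$ at a previous $C$. The *violation* of $i\in\mathcal F_1$ is

$$h_i(w):=[r_i(w)]_+-\beta_i^0r_i(w)=[(1-2\beta^0_i)r_i(w)]_+ .$$

Fixing $\alpha_i=C\beta_i^0$ on a set $\mathcal F\subseteq\mathcal F_1$ gives the reduced objective

$$P_{\mathcal F}(w):=P(w)-C\sum_{i\in\mathcal F}h_i(w),$$

in which the fixed instances collapse into one linear term.

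In round $k$, a solver computes the minimizer $w_k$ of $P_{\mathcal F_k}$. Some fixed instances are then *released* to the solver, which leaves $\mathcal F_{k+1}\subseteq\mathcal F_k$. We measure the error by the dual suboptimality

$$\delta_k:=P(w^*)-P_{\mathcal F_k}(w_k).$$

It is nonincreasing, and strong convexity gives $\frac12\|w_k-w^*\|^2\le\delta_k$.

The set of wrong predictions is $\mathcal M:=\{i\in\mathcal F_1\mid\beta_i^*\ne\beta_i^0\}$. We choose $\beta^*$ to minimize $m:=|\mathcal M|$. Then $m$ is exactly the least number of releases that makes the error zero.

## 3. Releasing Screened Instances

**Properties of the reduced solutions** For $i\in\mathcal F_1$, consider the affine function

$$\lambda_i(w):=(\beta_i^*-\beta_i^0)\,r_i(w).$$

It satisfies $\lambda_i\le h_i$, and it vanishes when $i\notin\mathcal M$. Subtract $P_{\mathcal F_k}(w_k)$ from both sides of (1) at $w=w_k$. Using $\beta_i^*r_i\le[r_i]_+$ for $i\notin\mathcal F_1$, we obtain

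$$\sum_{i\in\mathcal F_k}\lambda_i(w_k)\ \ge\ \frac{\delta_k}{C}+\sum_{i\in\mathcal F_1\setminus\mathcal F_k}(h_i-\lambda_i)(w_k). \tag{2}$$

For an earlier round $a\le k$, the inequality $P_{\mathcal F_a}(w_k)\ge P_{\mathcal F_a}(w_a)$ reads

$$\sum_{i\in\mathcal F_a\setminus\mathcal F_k}h_i(w_k)\le\frac{\delta_a-\delta_k}{C}. \tag{3}$$

The following lemma collects what we need from these relations.

**Lemma 1** *Let $A_k:=\sum_{i\in\mathcal F_k}[\lambda_i(w_k)]_+$. Then $A_k\ge\delta_k/C$ and*

$$\sum_{i\in(\mathcal F_1\setminus\mathcal F_k)\setminus\mathcal M}h_i(w_k)\le A_k. \tag{4}$$

*If $a\le k$ and $\delta_k\ge\delta_a/2$, then also*

$$\sum_{i\in\mathcal F_a}|\lambda_i(w_k)|\le2A_k. \tag{5}$$

*Proof.* Every term on the right of (2) is nonnegative, which gives the first two claims. By (2) again, with all functions evaluated at $w_k$,

$$\sum_{\mathcal F_k}[-\lambda_i]_++\sum_{\mathcal F_a\setminus\mathcal F_k}(h_i-\lambda_i)\le A_k-\delta_k/C .$$

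On $\mathcal F_a\setminus\mathcal F_k$ we use $|\lambda_i|\le(h_i-\lambda_i)+h_i$. By (3), the extra terms $h_i$ sum to at most $\delta_k/C$. Adding $\sum_{\mathcal F_k}[\lambda_i]_+=A_k$ gives (5). ∎

**Basic idea** By (4), the instances released needlessly are violated no more, in total, than the wrong predictions that are still fixed. Suppose that each instance carries a weight, and that the released instances are a random sample drawn according to these weights. Then (4) limits the weight that can lie above any level of violation. A wrong prediction that contributes a share $\pi$ of $A_k$ is outranked by correct predictions of total weight only $O(1/\pi+d\log n)$.

We do not know $\pi$, so we raise each weight at a rate inversely proportional to its weighted rank. This serves all values of $\pi$ together at logarithmic cost. When the shares are small, many wrong predictions gain weight at once. Large shares are limited by (5), because the functions $\lambda_i$ span a space of dimension at most $d+1$.

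Multiplicative reweighting of violators comes from Clarkson (1995) and Brönnimann & Goodrich (1995). Rounding the increments of the weights comes from online set cover (Alon et al., 2009). The new ingredients are inequality (4) and the rank-dependent rate.

**The rule** Algorithm 1 uses the budgets

$$B_k:=B_1\,2^{\lfloor(k-1)/\tau\rfloor},\qquad B_1:=1+2(d+2)\ln(n+1),\qquad \tau:=\lceil39(d+1)\nu\ell\rceil,$$

where $\ell:=\log_2(2n)$. For $\nu=\infty$ the budget is constant. The rule does not need to know $m$.

> **Algorithm 1** RankedRelease
>
> **Input:** a prediction $(\mathcal F_1,\beta^0)$, parameters $d,\nu$, and a tolerance $\varepsilon_{\rm gap}\ge0$.
>
> **Initialize:** $p_i\leftarrow1/n$ for $i\in\mathcal F_1$, and $k\leftarrow1$.
>
> 1. Compute $w_k$ and the violations $h_i=h_i(w_k)$, $i\in\mathcal F_k$.
> 2. If $C\sum_{i\in\mathcal F_k}h_i\le\varepsilon_{\rm gap}$, return $w_k$.
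> 3. For every $i\in\mathcal F_k$ with $h_i>0$, compute
> $$c_i:=\sum_{j\in\mathcal F_k:\,h_j\ge h_i}p_j,\qquad\eta_i:=\min\{1,B_k/c_i\}.$$
> 4. For every such $i$, toss an independent coin with success probability $\eta_ip_i$, and then set $p_i\leftarrow(1+\eta_i)p_i$. Release $i$ if the coin succeeded or $p_i\ge1$.
> 5. Set $k\leftarrow k+1$ and go to step 1.

Beyond the usual optimality check, a round costs one sort.

**Theorem 2** *Let $\varepsilon\ge0$ and $\nu\in\{1,2,\dots,\infty\}$ satisfy $2^{-\nu}\delta_1\le\varepsilon$. Assume that all $x_i$ lie within distance $\sigma$ of a subspace of dimension $d\ge1$, where*

$$8C^2n^2\sigma^2\le\varepsilon. \tag{6}$$

*Call round $k$ wasted if $\delta_k>\varepsilon$. With probability at least $1-2/n$, Algorithm 1 wastes $O(\min\{m\log n,\ d\nu\log^2n\})$ rounds, and in these rounds it releases*

$$O\big(m\log^2n+d\min\{m,d\nu\}\log^3n\big) \tag{7}$$

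*instances in total. The implied constants are absolute.*

The proof is in Supplementary A. For $x_i\in\mathbb R^d$, condition (6) holds with $\sigma=0$. The choice $\varepsilon=0$, $\nu=\infty$ then gives the exact solution.

The quantity tested in step 2 is the duality gap. Let $R:=\max_i\|x_i\|$. Since $C\sum_{\mathcal F_k}h_i(w^*)\le\delta_k$, this gap is at most $\delta_k+CnR\sqrt{2\delta_k}$. Hence, with

$$\varepsilon=\min\{\varepsilon_{\rm gap}/2,\ \varepsilon_{\rm gap}^2/(8C^2n^2R^2)\}, \tag{8}$$

the algorithm stops no later than the first round that is not wasted, and (7) covers the entire run.

**Kernelization** The rule needs only margins, so it runs with any kernel. Consider $\exp(-\gamma\|x-x'\|^2)$ on inputs in $\mathbb R^p$ with $2\gamma\|x\|^2\le b$. Expand $\exp(2\gamma x^\top x')$ as a power series and keep the features of degree less than $t$. This gives

$$d\le t^p,\qquad \sigma^2\le b^t/t!\le2^{-t}\quad\text{for }t\ge2eb .$$

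For fixed $p$ and $b$, condition (6) therefore holds with $d=O(\log^p(2+Cn/\sqrt\varepsilon))$. The rule then releases $O(m\log^2n)$ instances plus a number polylogarithmic in $n$, $C$ and $1/\varepsilon$. This is the kernel for which Ogawa et al. (2013) reported that their safe rule removed few instances.

**Interpretation** In any fixed dimension, (7) is within a polylogarithmic factor of the oracle, even for exact solutions. In growing dimension the same holds once $m\ge d^2\nu$. Correctly predicted instances enter the bound only through $\log n$, even if they are margin errors or lie arbitrarily close to the margin.

## 4. Pathwise SVM Computation

A safe rule of Ogawa et al. (2013) serves a whole interval $[C_a,C_b]$. Let $\bar m$ be the number of instances that belong to $\mathcal R$ or $\mathcal L$ at $C_a$ and leave that set somewhere on the interval. Every rule that certifies membership in $\mathcal R$ or $\mathcal L$ throughout the interval must keep these instances, as well as those in $\mathcal E$ at $C_a$.

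We take the prediction from the solution $w_a$ at $C_a$ and process $T$ values of $C$ in the interval. When step 2 accepts a solution, we move to the next value and carry over the fixed set, the weights and the counter $k$.

The dual solution at $C_a$, multiplied by $C/C_a$, is feasible for every reduced problem. Its duality gap against $w_a$ is $\frac12(C/C_a-1)^2\|w_a\|^2$. All errors are therefore at most $\bar\delta:=\frac12(C_b/C_a-1)^2\|w_a\|^2$.

**Theorem 3** *Assume (6) and (8) with $C=C_b$, and let $2^{-\nu}\bar\delta\le\varepsilon$. Run Algorithm 1 in this way with $T\nu$ in place of $\nu$. With probability at least $1-2/n$, the whole computation makes $T+O(\bar m\log n)$ solver calls and releases*

$$O\big(\bar m\log^2n+d\min\{\bar m,Td\nu\}\log^3n\big)$$

*instances. The values of $C$ may be chosen adaptively.*

The proof is also in Supplementary A. The bound on the number of extra solver calls does not depend on how fine the grid is.

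For $x_i\in\mathbb R^d$, $\varepsilon=0$ and $\nu=\infty$, one may keep choosing any $C$ at which the reduced solution has a violator. After $O(\bar m\log n)$ choices there is none. The reduced problem is then exact on the entire interval, and only $O(\bar md\log^3n)$ instances have been released.

## 5. Worst-Case Examples

**Toy examples** Let $z_1=(1,0)$ and $z_i=(4,16)$ for $i\ge2$. On $[1/2,3/4]$ the solution is $(C,0)$, so $\bar m=0$. The point $(5/8,-1/8)$ belongs both to the dome of Ogawa et al. (2013) and to the ball of Wang et al. (2014) for $C=3/4$. It gives margin $1/2$ to every $i\ge2$, so both rules keep all of these instances.

Next, in one dimension, let $z_1=1$ and let the other instances be $\pm1/2$ in equal numbers. The solution is $\min\{C,1\}$. If we predict from $C=1/2$ and train at $C=3$, then $m=1$. The first reduced solution is $w=3$, however, and heuristic screening releases $(n+1)/2$ instances.

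**A lower bound** Call a procedure *check-based* if it learns about the data only by choosing sets $\mathcal F\subseteq\mathcal F_1$ and observing the violations $h_i$, $i\in\mathcal F$, at the minimizer of $P_{\mathcal F}$. It may be randomized, release non-violators, fix instances again, and call the solver any number of times. Its cost is the number of distinct instances it releases. Heuristic screening and Algorithm 1 are both check-based.

**Theorem 4** *Let $d\ge7$, $m\ge1$ and $\nu\in\{1,2,\dots,\infty\}$. Consider a check-based procedure that runs until its error is at most $2^{-\nu}\delta_1$. There are a training set in $\mathbb R^d$ with $n=O(md)$, and a prediction with at most $m$ wrong entries, on which its expected cost is*

$$\Omega\big(m+d\min\{m,d\nu\}\big).$$

The proof is in Supplementary B. It makes the wrong predictions visible one at a time, with $\Omega(d)$ of them for each bit of accuracy. Each is hidden among $\Omega(d)$ correct predictions that have exactly the same violation.

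## 6. Conclusions and Discussions

In this paper, we showed that a check-and-retrain loop can nearly match an oracle that knows the wrong predictions, and we determined the unavoidable overhead up to powers of $\log n$.

Our results count instances and solver calls, and they assume that the reduced problems are solved exactly. We have not run experiments or optimized the constants. Theorem 4 concerns general predictions, as does Theorem 2, and it does not cover rules that inspect the feature vectors. It remains open which of the logarithmic factors in (7) are necessary.

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. The online set cover problem. *SIAM Journal on Computing*, 39:361–370, 2009.

Balcázar, J., Dai, Y., and Watanabe, O. A random sampling technique for training support vector machines. In *Algorithmic Learning Theory*, 2001.

Brönnimann, H. and Goodrich, M. T. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14:463–479, 1995.

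Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

Johnson, T. B. and Guestrin, C. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. *arXiv:1807.08046*, 2018.

Langberg, M. and Schulman, L. J. Universal ε-approximators for integrals. In *Symposium on Discrete Algorithms*, 2010.

Ndiaye, E., Fercoq, O., and Salmon, J. Screening rules and its complexity for active set identification. *arXiv:2009.02709*, 2020.

Ogawa, K., Suzuki, Y., and Takeuchi, I. Safe screening of non-support vectors in pathwise SVM computation. In *International Conference on Machine Learning*, 2013.

Ogawa, K., Suzuki, Y., Suzumura, S., and Takeuchi, I. Safe sample screening for support vector machines. *arXiv:1401.6740*, 2014.

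Portnoy, S. and Koenker, R. The Gaussian hare and the Laplacian tortoise. *Statistical Science*, 12:279–300, 1997.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory A*, 13:145–147, 1972.

Wang, J., Wonka, P., and Ye, J. Scaling SVM and least absolute deviations via exact data reduction. In *International Conference on Machine Learning*, 2014.

## Supplementary A. Proofs of Theorems 2 and 3

### Proof of Theorem 2

If $m=0$, then $\delta_1=0$, so assume $m\ge1$. Stopping early only lowers the counts, so we may assume that steps 3 and 4 are executed in every wasted round.

Write $\eta_{ik}$ for the rate of instance $i$ in round $k$, and set it to zero unless $i$ is a fixed violator. Fixed instances have weight below $1$, and no weight reaches $2$. Since $\eta\le\log_2(1+\eta)$ on $[0,1]$,

$$\sum_k\eta_{ik}\le\ell\quad\text{for every }i. \tag{9}$$

Let $\Pi$ be the orthogonal projection onto the subspace in the theorem, and put $\tilde r_i(w):=1-(\Pi z_i)^\top w$. Each $w_k$ has the form $C\sum_j\beta_jz_j$ with $\beta\in[0,1]^n$. In a wasted round, (6) and Lemma 1 therefore give

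$$|r_i(w_k)-\tilde r_i(w_k)|\le\xi:=Cn\sigma^2\le A_k/(8n). \tag{10}$$

**Step 1: the released instances represent the weights.** Consider the sets

$$\Gamma(w,t):=\{j\in\mathcal F_1\setminus\mathcal M\mid(1-2\beta_j^0)\tilde r_j(w)\ge t\}.$$

They are defined by at most $n$ affine inequalities in the $d+1$ variables $(\Pi w,t)$. Such a family has VC dimension at most $d+1$ (Dudley, 1978), and hence at most $(n+1)^{d+1}$ members (Sauer, 1972). It does not depend on the coins.

For a given set of instances, let $X$ be the number of its coins that have succeeded so far. Let $\mu$ be the sum of the success probabilities of all its coins tossed so far. The total weight of the set is at most $1+\mu$.

A coin $\chi\in\{0,1\}$ of mean $\rho$ satisfies $\mathbb Ee^{-\chi}\le e^{-\rho/2}$ and $\mathbb Ee^{\chi}\le e^{2\rho}$. Thus $e^{\mu/2-X}$ and $e^{X-2\mu}$ are nonnegative supermartingales starting at $1$. By Ville's inequality, such a process ever reaches a level $u$ with probability at most $1/u$.

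Apply this to the first process for each $\Gamma$ with $u=(n+1)^{d+2}$, and to the second for $\mathcal F_1$ with $u=n+1$. With probability at least $1-2/n$, at all times between rounds,

$$\sum_{j\in\Gamma\cap\mathcal F_k}p_j\le B_1+2|\Gamma\setminus\mathcal F_k|\quad\text{for all }\Gamma, \tag{11}$$

and $X\le2\mu+\ln(n+1)$ for $\mathcal F_1$. We work on this event from now on.

**Step 2: releases are bounded by budgets.** Sort the violators of round $k$ by decreasing violation. Each $c_i$ is at least the cumulative weight up to and including $i$. Hence

$$\sum_i\eta_{ik}p_i\le\int_0^n\min\{1,B_k/c\}\,dc\le B_k(1+\ln n).$$

At most $1+\mu$ instances are released because their weight reaches $1$. The number of releases in the first $K$ rounds is therefore at most

$$1+\ln(n+1)+3(1+\ln n)\sum_{k\le K}B_k. \tag{12}$$

**Step 3: progress in one wasted round.** Define

$$D:=\min\{m,3(d+1)\nu\},\qquad B^*:=B_1+m/D,\qquad B_k':=\min\{B_k,B^*\}.$$

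Fix a wasted round $k$, and put $\pi_i:=[\lambda_i(w_k)]_+/A_k$ for $i\in\mathcal F_k$. The set $I:=\{i\mid\pi_i\ge1/(2n)\}$ is contained in $\mathcal M$ and satisfies $\sum_I\pi_i\ge1/2$. Let

$$G_k:=\sum_{i\in\mathcal M}\eta_{ik},\qquad S_k:=\sum_{i\in I}\pi_i\eta_{ik}\le G_k .$$

Take $i\in I$, so that $h_i\ge\pi_iA_k>0$. Split $c_i=c'+c''$ into the weight outside $\mathcal M$ and the weight inside $\mathcal M$. Every $j$ counted in $c''$ has $p_j<1$ and $\eta_{jk}\ge\eta_{ik}$. Hence $\eta_{ik}c''\le G_k$.

By (10), every $j$ counted in $c'$ belongs to $\Gamma:=\Gamma(w_k,h_i-\xi)$. Moreover, every $j\in\Gamma$ satisfies

$$h_j(w_k)\ge h_i-2\xi\ge\pi_iA_k/2 .$$

Thus (4) gives $|\Gamma\setminus\mathcal F_k|\le2/\pi_i$, and (11) gives $c'\le B_1+4/\pi_i$.

Either $\eta_{ik}=1$ or $\eta_{ik}c_i=B_k$. In both cases $B_k'\le\eta_{ik}(B'_k+c_i)$. It follows that

$$[B_k'-G_k]_+\le\eta_{ik}(2B^*+4/\pi_i).$$

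Multiplying by $2\pi_i$ and summing over $I$ yields

$$B_k'\le4B^*S_k+9G_k. \tag{13}$$

**Step 4: summing over the wasted rounds.** By (9), $\sum_kS_k\le\sum_kG_k\le m\ell$. For finite $\nu$, we also claim that $\sum_kS_k\le3(d+1)\nu\ell$.

Divide the wasted rounds into the $\nu$ windows $2^{-j}\delta_1<\delta_k\le2^{1-j}\delta_1$, $j=1,\dots,\nu$. Let $a$ be the first round of a window. The vectors

$$\tilde\lambda(w):=\big((\beta^*_i-\beta_i^0)\tilde r_i(w)\big)_{i\in\mathcal F_a}$$

span a space $V$ of dimension at most $d+1$. Consider the sensitivities (Langberg & Schulman, 2010)

$$s_i:=\max\{v_i\mid v\in V,\ \|v\|_1\le1\}.$$

They obey the standard bound $\sum_is_i\le d+1$. To see this, form the square matrix whose $i$th column attains $s_i$. It has rank at most $d+1$ and $\ell_1$ operator norm at most $1$, so its trace is at most $d+1$.

For a round $k$ in the window and $i\in I$, (5) and (10) give

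$$s_i\ge\frac{\pi_iA_k-\xi}{2A_k+n\xi}\ge\frac{(3/4)\pi_i}{17/8}\ge\frac{\pi_i}3 .$$

By (9), the window contributes at most $3\ell\sum_is_i\le3(d+1)\ell$ to $\sum_kS_k$. This proves the claim.

We now have $\sum_kS_k\le D\ell$. Summing (13) and using $m\le B^*D$ gives

$$\sum_{k\text{ wasted}}B_k'\le13B^*D\ell=13(m+B_1D)\ell. \tag{14}$$

**Step 5: the budget schedule.** The wasted rounds form an initial segment $1,\dots,K$. By (14), at most $13D\ell\le\tau$ of them have $B_k\ge B^*$. The first budget level that reaches $B^*$, if there is one, is below $2B^*$ and lasts for $\tau$ rounds. Hence $B_k<2B^*$ for all $k\le K$, and

$$\sum_{k\le K}B_k\le26(m+B_1D)\ell .$$

Together with (12), this proves (7).

Since $B'_k\ge B_1\ge1$, (14) also gives $K\le26m\ell$. Since $B^*/B_1\le1+m$, counting the budget levels gives $K\le\tau(2+\log_2(1+m))$. ∎

### Proof of Theorem 3

The preceding proof uses $\mathcal M$ only as a set, independent of the coins, outside which $\lambda_i=0$. The set of the $\bar m$ instances has this property for every $C\in[C_a,C_b]$. The functions $h_i$ and the sets $\Gamma$ do not depend on $C$, and the supermartingales allow adaptive choices. By (8), weights are updated only in wasted rounds. Steps 1–3 and (9) therefore hold for the whole computation.

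In Step 4, each value of $C$ contributes at most $\nu$ windows, so there are at most $T\nu$ in total. Step 5 then applies with $(\bar m,T\nu)$ in place of $(m,\nu)$. The accepted solutions account for $T$ further solver calls. ∎

## Supplementary B. Proof of Theorem 4

It suffices to prove the two terms separately. Throughout, $C=1$ and all predictions are $\beta_i^0=0$.

For the first term, take $m$ fixed copies of a vector of squared norm $1/m$. With $k$ of them released, the error is $(m-k)^2/(2m)$. Halving the initial error requires $k>m/4$.

For the second term, put

$$q:=\lfloor(d-4)/3\rfloor,\qquad K:=\min\{m,\lceil q\nu/5\rceil\}.$$

We show that the expected cost is at least $K(q+1)/2$.

**Step 1: a matrix of low rank.** Let $g_k:=32^{-k/q}$ for $k\le K$ and $g_{K+1}:=0$. Let $\phi(s):=2(1-s)4^{-s}$ for integers $s$, and $\phi(s):=0$ otherwise. For $1\le j\le K$ and $1\le k\le K+1$, define

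$$H_{jk}:=g_k\,\phi\Big(\frac{j-k}q\Big)+\zeta\,\big(k-j+\tfrac12\big),\qquad\zeta>0 .$$

Then $H_{jk}>0$ for $j\le k$ and $H_{jk}<0$ for $j>k$. The first summand splits into at most $q$ blocks, one for each residue class modulo $q$, each of rank at most $2$. The second has rank at most $2$. Hence $H_{jk}=a_j^\top u_k$ for some $a_j,u_k\in\mathbb R^{2q+2}$.

For small $\zeta$, we claim that

$$E_{lk}:=g_l-g_k+\sum_{j<l}H_{jk}-\sum_{j<k}H_{jk}>0\qquad(l\ne k). \tag{15}$$

It is enough to check this at $\zeta=0$.

- If $l>k$, then $\sum_{k\le j<l}H_{jk}\ge g_k\sum_{s\ge0}\phi(s)=\frac{16}9g_k>g_k-g_l$.
- If $l<k=K+1$, then $E_{lk}=g_l>0$.
- If $l<k\le K$, use $\phi(-s)<31\cdot32^{s-1}$ for $s\ge1$. This gives $\sum_{l\le j<k}H_{jk}<g_k(32^{(k-l)/q}-1)=g_l-g_k$.

We fix such a $\zeta>0$.

**Step 2: the instances.** We first allow arbitrary affine residuals in the variables $v=(t,u)\in\mathbb R^{2q+3}$ and $\omega\in\mathbb R^q$, with regularizer $\frac12\|v\|^2+\frac12\|\omega\|^2$. For small $\theta>0$, define

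$$v_k:=\Big(1-\theta g_k-\theta\sum_{j<k}H_{jk},\ \theta u_k\Big),\qquad\Phi_k(v):=\tfrac12\|v\|^2+\sum_{j<k}a_j^\top u,$$

$$W_k(v):=-\nabla\Phi_k(v_k)^\top(v-v_k),\qquad e_k:=\theta H_{kk}\quad(\text{the latter for }k\le K).$$

Expanding in $\theta$ gives

$$\Phi_k(v_k)=\tfrac12-\theta g_k+O(\theta^2),\qquad W_l(v_k)=-\theta E_{lk}+O(\theta^2),\qquad W_k(0)=1+O(\theta).$$

By (15), $W_l(v_k)<0$ for $l\ne k$ when $\theta$ is small. Choose $\Lambda\ge1$ such that $e_l+\Lambda W_l(v_k)<0$ for all $l\le K$ and $k\ne l$. Then choose $N\ge1$ with $N^2\ge q\Lambda\max_ke_k$.

The instances with residuals $W_1,\dots,W_{K+1}$ are never fixed. The set $\mathcal F_1$ consists of $K$ groups $\{(j,c)\mid1\le c\le q\}$. In each group, one index $c_j$ is chosen uniformly and independently.

- The *target* $(j,c_j)$ has residual $a_j^\top u$.
- Each *decoy* $(j,c)$, $c\ne c_j$, has residual $e_j+\Lambda W_j(v)-N\omega_c$.

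**Step 3: all reduced solutions.** Given $\mathcal F$, let $k$ be the first group whose target is fixed, and let $k=K+1$ if there is none. Let $S$ be the set of indices of the released decoys in group $k$, which is empty for $k=K+1$. We claim that the reduced solution is

$$v=v_k,\qquad\omega_c=e_k/N\ \ (c\in S),\qquad\omega_c=0\ \ (c\notin S).$$

To verify this, assign the following multipliers.

- The targets of groups $j<k$ have positive residuals and receive $1$.
- The decoys in $S$ have zero residuals and receive $\mu:=e_k/N^2$. (Put $\mu:=0$ if $k=K+1$.)
- The instance $W_k$ has zero residual and receives $1-|S|\Lambda\mu\in[0,1]$.
- Every other instance outside $\mathcal F$ has a negative residual and receives $0$.

Stationarity in $v$ reads $\nabla\Phi_k(v_k)+\nabla W_k=0$. Stationarity in $\omega$ reads $\omega_c=\mu N$ on $S$ and $\omega_c=0$ elsewhere. Both hold, which proves the claim.

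Three consequences follow. First, the violators are exactly the fixed members of group $k$, and all have the same violation $e_k$. Second, the case $k=K+1$ shows that the wrong predictions are exactly the $K$ targets. Third, the optimal value is $\frac12-\theta g_k+O(\theta^2)$, so the error is $\theta g_k+O(\theta^2)$.

We have $g_K/g_1=2^{-5(K-1)/q}>2^{-\nu}$. For small $\theta$, the procedure must therefore release every target.

**Step 4: conversion to an SVM.** Write each residual as $b_i-f_i^\top(v,\omega)$. Put $\kappa:=\sqrt{K+1}$ and

$$z_i:=\big((1-b_i)/\kappa,\ f_i\big).$$

Add $K+3$ copies of $(1/\kappa,0)$ that are never fixed. At $w=(\kappa,v,\omega)$, the values $1-z_i^\top w$ equal the old residuals, and the new copies have residual zero.

With the multipliers $\alpha_i$ of Step 3, stationarity in the first coordinate requires the multipliers of the copies to sum to

$$\kappa^2-\sum_i\alpha_i+\sum_i\alpha_ib_i .$$

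Here $0\le\sum_i\alpha_i\le K+1$, and $\sum_i\alpha_ib_i=W_k(0)+O(\theta)\in[0,2]$ for small $\theta$. The required sum lies in $[0,K+3]$, so it is attainable. Step 3 thus describes all reduced solutions of an ordinary SVM with $Kq+2K+4$ instances in dimension $3q+4\le d$. All objective values increase by the same constant $\kappa^2/2$.

**Step 5: the cost of finding the targets.** Order simultaneous releases arbitrarily. Whenever an instance is first released, tell the procedure whether it is a target. By Step 3, this information determines all of its observations.

Fix the procedure's coins and all the indices $c_l$ with $l\ne j$. Until the target of group $j$ is found, the members of that group are released in an order that does not depend on $c_j$. Finding the target therefore takes at least $(q+1)/2$ releases on average.

Summing over the groups gives expected cost at least $K(q+1)/2=\Omega(d\min\{m,d\nu\})$. Some choice of $(c_1,\dots,c_K)$ attains at least this average. ∎
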